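\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.88\textwidth}{\centering #1}}\end{center}}

\title{Optimal deterministic complexity of active set identification\\ for degenerate linearly constrained problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

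\begin{document}
\maketitle

\begin{abstract}
Primal-dual first-order methods identify the active constraints of a convex program in finitely many steps, even without strict complementarity. The known bounds on the number of steps depend on an error bound modulus. We determine how far they can be improved for problems with a convex objective and constraints $Ax\le b$, $\|A\|\le1$, accessed through matrix-vector, subgradient and proximal queries. Let $\kappa$ be the initial distance to a solution divided by its smallest nonzero multiplier or slack. Let $d$ bound the number of degenerate constraints. Let $\alpha$ be the modulus of an error bound near the solution, where $\alpha>0$ forces uniqueness and $\alpha=0$ assumes nothing. For $\kappa\ge256$ and $\alpha\le1/16$, the dimension-free complexity of identification by deterministic methods is
\[
\Theta\big(\min\{\kappa/\alpha,\ (d+1)\kappa^2\}\big).
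\]
In particular, under strict complementarity no error bound is needed. Each degenerate constraint then costs a further $\Theta(\kappa^2)$ queries, until the bound $\kappa/\alpha$ takes over. The lower bound holds on instances with a unique solution. The upper bound is attained by Halpern iteration on the primal-dual hybrid gradient method, with a dual projection that is modified using the problem parameters.
\end{abstract}

\section{Introduction}

Consider the convex program
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)\qquad\text{s.t.}\qquad G(x)=(g_1(x),\dots,g_m(x))\le0,
\end{equation}
where $f$ and the $g_j$ are real-valued and convex. A primal-dual solution $z^\star=(x^\star,y^\star)$, with slack $s^\star=-G(x^\star)$, splits the constraints into nonactive, active and degenerate ones:
\[
N=\{j:s_j^\star>0\},\qquad B_a=\{j:y_j^\star>0\},\qquad B_d=\{j:s_j^\star=y_j^\star=0\}.
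\]
D\'iaz, Izquierdo Lehmann, Lu and Yang \cite{DILY} proved that a broad family of methods, including the proximal point method (PPM) and the primal-dual hybrid gradient method (PDHG), reaches the set
\[
\cM=\big\{(x,y)\in\R^n\times\R^m_+ : G(x)_N<0,\ y_N=0,\ y_{B_a}>0\big\}
\]
in finite time, whether or not $B_d$ is empty. The leading term of their bound \cite[Theorem 4.3]{DILY} has order $(R/(\alpha\delta))^2$. Here $R$ is the initial distance to the solutions, $\delta$ measures the stability of the active set, and $\alpha\le1$ is a metric subregularity modulus.

Two features of this bound call for an explanation. First, it blows up as $\alpha\to0$. The proof brings the iterates within $\delta$ of $z^\star$, which needs an error bound, but membership in $\cM$ asks only for the right signs. Second, the bound does not involve $B_d$. This seems natural, since $\cM$ does not require the degenerate constraints to be classified. To tell whether these features belong to the task or to the analysis, one needs a lower bound.

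\mybox{\it How many first-order queries does identification require, and how does the answer depend on the error bound and on degeneracy?}

We answer this question for deterministic methods and affine constraints $G(x)=Ax-b$ with $\|A\|\le1$. We take $\delta$ to be a lower bound on the nonzero multipliers and slacks, and put $\kappa=R/\delta$. We impose the error bound $\alpha\|z-z^\star\|\le\dist(0,\cF(z))$, where $\cF$ is the saddle subdifferential, only within distance $\delta/2$ of $z^\star$. This makes the solution unique if $\alpha>0$ and is vacuous if $\alpha=0$. Finally, we assume $|B_d|\le d$.

\mybox{For $\kappa\ge256$ and $0\le\alpha\le1/16$, the best deterministic method finds a point of $\cM$ with\\[2pt] $\Theta\big(\min\{\kappa/\alpha,\ (d+1)\kappa^2\}\big)$ queries in the worst case over all dimensions.}

The formula has three consequences in this setting.
\begin{itemize}
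\item If degeneracy is unrestricted, then $(\kappa/\alpha)^2$ can be improved to its square root and no further. The dependence on $1/\delta$ is polynomial even when $\alpha$ is a constant.
\item Under strict complementarity, $O(\kappa^2)$ queries suffice with no error bound at all. This is optimal already for linear programs. Identification can then be far cheaper than halving the distance to the solution.
\item Degenerate constraints are costly although they need not be classified. Without an error bound, the complexity grows linearly in their number.
\end{itemize}

The lower bound comes from an adversary that keeps up to $d+1$ constraints undecided. A trace identity shows that after $T>d$ queries, one of them can still be made active or nonactive by moving the solution by $O(\delta\sqrt{T/(d+1)})$. The adversary then installs the error bound in a region that no query has visited. The matching method cuts the corner off the complementarity condition, so that a multiplier and its slack cannot both be small.

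\paragraph{Outline.} After reviewing earlier work, we fix notation in Section~\ref{sec:prelim}. Section~\ref{sec:setting} defines the problem class, the oracle and the method. Section~\ref{sec:guarantees} states the results, and the appendices contain their proofs.

\subsection*{Related literature}

The closest work is \cite{DILY}, from which we take the set $\cM$ and the idea of describing identification through a stability radius and a restricted error bound. We are not aware of an earlier oracle lower bound for reaching $\cM$.

\paragraph{Finite time identification.} The subject goes back to \cite{BM,Wright}. For linear programs, Lu and Yang \cite{LY1} bounded the identification time of PDHG without nondegeneracy. In \cite{LY2} they obtained roughly the square root of that bound with restarted Halpern PDHG, and our $O(\kappa/\alpha)$ bound uses the same acceleration. Xiong \cite{Xiong} bounded the time restarted PDHG takes to identify a unique optimal basis. Liu, Lu and Ge \cite{LLG} showed that on linear programs PDHG also identifies the degenerate indices, at no extra cost. The bounds in these four papers all involve a sharpness constant or the conditioning of a basis. They are compatible with the cost of degeneracy found here, which appears only when $\alpha<1/\kappa$.

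\paragraph{Interior points and smoothing.} Interior-point methods recover the optimal partition of a linear program by comparing each multiplier with its slack near the central path \cite{GY,MY}. Lemma~\ref{lem:cert} adapts that idea. Replacing the positive part by a nearby function is standard for complementarity problems \cite{CM}. Our replacement is exact away from the corner, so only the degenerate constraints contribute an error. The Halpern estimate that we use is known \cite{Halpern,Lieder,Diak}, and we include its short proof.

\paragraph{Oracle lower bounds.} Resisting oracles for matrix-vector queries are due to Nemirovski \cite{Nem}. Related lower bounds cover bilinear saddle problems \cite{OX}, strongly convex-concave problems \cite{ZHZ}, fixed-point problems \cite{PR} and sharp primal-dual problems \cite{AHLL}. Our construction starts from a regularized bilinear chain of this kind. Those results concern accuracy, and Section~\ref{sec:compare} shows that identification has a different complexity.

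\section{Preliminaries}\label{sec:prelim}

Unlabeled norms are Euclidean for vectors and spectral for matrices. For $P\succeq0$ we write $\ip{u,v}_P=u^\top Pv$ and $\|u\|_P^2=\ip{u,u}_P$. We use the convention $1/0=\infty$. The conjugate of a real-valued convex function $\psi$ is denoted by $\psi^*$, and $\nu\in\partial\psi^*(u)$ holds exactly when $u\in\partial\psi(\nu)$.

The saddle subdifferential of \eqref{eq:problem} is empty unless $y\ge0$, in which case
\[
\cF(x,y)=\big\{(g,\,-G(x)-s)\ :\ g\in\partial\big(f+\ip{y,G}\big)(x),\ s\ge0,\ \ip{s,y}=0\big\}.
\]
This operator is maximal monotone \cite{Rock}, so its resolvents are defined everywhere. Its zeros are the primal-dual solutions, and they form a convex set.

\section{Setting and algorithms}\label{sec:setting}

\subsection{Problem class}

Fix $R,\delta>0$, a modulus $\alpha\in[0,1]$ and an integer $d\ge0$. Throughout,
\[
\kappa=R/\delta\qquad\text{and}\qquad K=\min\{\kappa/\alpha,\ (d+1)\kappa^2\}.
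\]

\begin{assumption}\label{as:main}
The initial point $z^0$ and the solution $z^\star$ satisfy the following.
\begin{itemize}
\item[(i)] (\textbf{Distance}) $\|z^0-z^\star\|\le R$.
\item[(ii)] (\textbf{Margin and degeneracy}) $y_j^\star+s_j^\star\ge\delta$ for all $j\notin B_d$, and $|B_d|\le d$.
\item[(iii)] (\textbf{Local error bound}) $\alpha\|z-z^\star\|\le\dist(0,\cF(z))$ for all $z\in\cM$ with $\|z-z^\star\|\le\delta/2$.
\end{itemize}
\end{assumption}

Let $\cC(R,\delta,\alpha,d)$ be the class of instances $(f,A,b,z^0,z^\star)$, of any dimensions, with $G(x)=Ax-b$ and $\|A\|\le1$ that satisfy Assumption~\ref{as:main}. If $\alpha>0$, then $z^\star$ is the only solution, because solutions near $z^\star$ lie in $\cM$ and the solution set is convex. If $\alpha=0$, there may be other solutions.

The margin in (ii) is that of \cite{LY1}. In the Euclidean norm, the stability radius of \cite{DILY} is the minimum of $y_j^\star$ over $B_a$ and of $s_j^\star/\|A_j\|$ over $N$, where $A_j$ is the $j$th row. It is never smaller than the margin, and the two are comparable when the row norms are bounded below by a constant.

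The modulus $\alpha$ corresponds to the restricted modulus $\alpha_{\cM}$ of \cite{DILY}. The identification bound in that paper uses a modulus $\alpha_L$, measured on a region that contains all the iterates. When the solution is unique, (iii) is the weaker requirement.

\subsection{Oracle model}

A method is given $n$, $m$, $b$, $z^0$ and the parameters $R,\delta,\alpha,d$. A \emph{query} is a triple $(x,y,\eta)\in\R^n\times\R^m\times(0,\infty)$, and its answer is
\[
Ax,\qquad A^\top y,\qquad f(x),\qquad\partial f(x),\qquad\prox_{\eta f}(x).
\]
The method is deterministic: each query, and the output, is an arbitrary function of the given data and the earlier answers. We make no linear span assumption. The model covers PDHG, at three queries per iteration, and the extragradient method, with any restart or stepsize rule based on these answers. The subproblems of PPM and ADMM do not count as single queries.

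Let $T^\star(R,\delta,\alpha,d)$ be the least positive integer $T$ such that some method outputs a point of $\cM$ within $T$ queries on every instance of $\cC(R,\delta,\alpha,d)$.

\subsection{A Halpern method with a cut corner}

For $\tau\ge0$, define the curve
\[
\Gamma_\tau=\{(y,s)\in\R^2:\min\{y,\ s,\ y+s-\tau\}=0\}.
\]
It follows the two nonnegative half-axes, except that the segment from $(\tau,0)$ to $(0,\tau)$ replaces the corner. Define $\cF_\tau$ like $\cF$, with the conditions on $s$ replaced by $(y_j,s_j)\in\Gamma_\tau$ for all $j$. Then $\cF_\tau(x,y)=\cF(x,y)-(0,(\tau\mathbf 1-y)_+)$. Thus $\cF_\tau$ is maximal monotone, and $\cF_0=\cF$.

We use a map $J$ and a matrix $0\preceq P\preceq2I$ such that
\begin{equation}\label{eq:step}
P(z-J(z))\in\cF_\tau(J(z))\qquad\text{for all }z.
\end{equation}
There are two natural choices.

\paragraph{PPM step.} For any convex constraints, take $J=(I+\cF_\tau)^{-1}$ and $P=I$.

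\paragraph{PDHG step.} For $G(x)=Ax-b$ with $\|A\|\le1$, let $J(x,y)=(\tilde x,\tilde y)$, where
\[
\tilde x=\prox_f(x-A^\top y),\qquad t=y+A(2\tilde x-x)-b,\qquad\tilde y_j=\max\Big\{0,\ \frac{t_j+\tau}{2},\ t_j\Big\}.
\]
For $\tau=0$ this is the usual update \cite{CP}. Since $(\tilde y_j,\tilde y_j-t_j)\in\Gamma_\tau$, substitution gives \eqref{eq:step} with $P=\left[\begin{smallmatrix}I&-A^\top\\-A&I\end{smallmatrix}\right]$.

\medskip
With either step, the method iterates
\begin{equation}\label{eq:method}
\tilde z^k=J(z^k),\qquad z^{k+1}=\frac{1}{k+2}\,z^0+\frac{k+1}{k+2}\,(2\tilde z^k-z^k).
\end{equation}
Its output $\hat z^k$ is obtained from $\tilde z^k$ by setting to zero every multiplier that is at most $\tau/2$.

\section{Guarantees}\label{sec:guarantees}

\subsection{Lower bounds}\label{sec:lower}

For any point of $\cM$, the support $S$ of its multiplier satisfies
\begin{equation}\label{eq:support}
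B_a\subseteq S\subseteq B_a\cup B_d.
\end{equation}
Our main result applies already to the easier task of finding such a set. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa\ge256$, $0\le\alpha\le1/16$ and $d\ge0$. Let $T$ be an integer with $1\le T\le2^{-19}K$. For every deterministic method that outputs a set $S$ after at most $T$ queries, there is an instance of $\cC(R,\delta,\alpha,d)$ on which \eqref{eq:support} fails. The instance has a unique primal-dual solution, $m=6T+2$ constraints and $2m$ variables.
\end{theorem}

In these instances the Euclidean stability radius of \cite{DILY} lies in $[\delta,4\delta]$, and the error bound holds within distance $2\delta$ of $z^\star$. The lower bound therefore also holds for the radius and the restricted modulus of that paper. Without the error bound, the objective can be taken linear.

\begin{proposition}\label{prop:lp}
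For $\alpha=0$, Theorem~\ref{thm:lower} holds with linear programs in $m$ variables as instances, except that the solution need not be unique.
\end{proposition}

The case $d=0$ says that finding the optimal partition of a linear program takes $\Omega(\kappa^2)$ deterministic queries, given a strictly complementary solution with margin $\delta$ within distance $R$.

\subsection{Matching upper bounds}\label{sec:upper}

The next lemma explains the cut corner. A misclassified constraint contributes a gain of order $\tau\delta$, a degenerate one contributes a loss of order $\tau^2$, and the others cause no loss.

\begin{lemma}\label{lem:cert}
Suppose Assumption~\ref{as:main}(ii) holds and $0<\tau\le\delta$. If $r\in\cF_\tau(z)$ with $z=(x,y)$, then
\[
\ip{r,z-z^\star}\ \ge\ \frac{\tau\delta}{4}\,|E|-\frac{d\tau^2}{4},\qquad E=\{j\in B_a:y_j\le\tau/2\}\cup\{j\in N:y_j>\tau/2\}.
\]
\end{lemma}

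Halpern iteration bounds the left side by $O(R^2/k)$, whether or not $\cF_\tau$ has a zero. This gives part (b) below. The lemma and the theorem are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{as:main} holds, and run \eqref{eq:method} with a step satisfying \eqref{eq:step}.
\begin{itemize}
\item[(a)] Let $\alpha>0$, let each $g_j$ be $1$-Lipschitz within distance $\delta/2$ of $x^\star$, and take $\tau=0$. Then $\hat z^k\in\cM$ and $\|\hat z^k-z^\star\|<\delta/2$ for all $k\ge16\kappa/\alpha$.
\item[(b)] Let $\kappa\ge2$ and take $\tau=\delta/(2(d+1))$. Then $\hat z^k\in\cM$ for all $k\ge8(d+1)\kappa^2$. This holds also for $\alpha=0$.
\end{itemize}
\end{theorem}

With the PPM step, Theorem~\ref{thm:upper} covers nonlinear constraints. With the PDHG step, it matches the lower bound.

\begin{theorem}[Optimal complexity]\label{thm:main}
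For $\kappa\ge256$, $0\le\alpha\le1/16$ and $d\ge0$,
\[
2^{-19}K\ \le\ T^\star(R,\delta,\alpha,d)\ \le\ 50K.
\]
\end{theorem}

\begin{proof}
The left inequality is trivial if $2^{-19}K<1$. Otherwise apply Theorem~\ref{thm:lower} with $T=\lfloor2^{-19}K\rfloor$. For the right one, use the part of Theorem~\ref{thm:upper} that attains the minimum in $K$, with $k=\lceil16K\rceil$. This costs $3(k+1)\le50K$ queries.
\end{proof}

We do not determine the complexity for randomized methods. We also leave open the complexity for $\alpha>0$ when the objective is required to be smooth or linear.

\subsection{Comparison between identification and convergence}\label{sec:compare}

Strict complementarity removes the need for an error bound in identification. It does not help in approaching the solution.

\begin{proposition}\label{prop:local}
Let $\kappa\ge256$, $0<\alpha\le1/16$ and $1\le T\le2^{-19}\kappa/\alpha$. For every deterministic method that outputs a point $z$ after at most $T$ queries, there is an instance of $\cC(R,\delta,\alpha,0)$ on which $\|z-z^\star\|\ge R/2$.
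\end{proposition}

The proof is in Appendix~\ref{app:lower}. When $\alpha\ll1/((d+1)\kappa)$, it follows that no argument which first brings the iterates close to $z^\star$ can give the optimal identification bound. The standard methods themselves also miss that bound.

\begin{example}
For $\varepsilon\in(0,1]$, consider
\[
\min_{x\in\R^2}\ \varepsilon\max\{|x_1+x_2-2|,\ |x_2+1|\}\qquad\text{s.t.}\qquad x_2\le0,
\]
with $z^0=(0,0,\varepsilon)$. The unique solution is $z^\star=(3,-1,0)$, so the instance lies in $\cC(4,1,0,0)$. At $(t,0)$ with $0\le t<1$, the gradient of the objective is $-\varepsilon(1,1)$. Hence PPM and PDHG with stepsize $\eta$ produce $z^k=(k\eta\varepsilon,0,\varepsilon)\notin\cM$ as long as $k\eta\varepsilon<1$. Likewise, \eqref{eq:method} with $\tau=0$ gives $\hat z^k=((k+1)\varepsilon,0,\varepsilon)\notin\cM$ as long as $(k+1)\varepsilon<1$. With $\tau=1/2$, it gives $\hat z^k\in\cM$ for all $k\ge128$, whatever the value of $\varepsilon$.
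\end{example}

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We answer the queries first, and then build two instances that both agree with the answers. One constraint is active in the first instance and nonactive in the second.

Replacing $\alpha$ by $\max\{\alpha,1/((d+1)\kappa)\}$ shrinks the class, leaves $K$ unchanged and preserves $\alpha\le1/16$. So we assume $\alpha>0$. We also assume that the method makes exactly $T$ queries.

We construct instances with $\|A\|\le4$, margin $4\delta$ and modulus $4\alpha$, and run the method on $(f,A,b)/4$. This rescaling keeps the solution, and divides $\cF$ and the slacks by $4$. A query to the rescaled instance amounts to one query to the original.

Set
\[
q=\min\{d+1,T\},\qquad\rho=\frac R2,\qquad\Delta=4\delta,\qquad\beta=16\alpha,\qquad\mu=\frac{2^{-10}}{T},\qquad a=\rho\sqrt{2\mu}.
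\]
The hypotheses give
\begin{equation}\label{eq:params}
\beta\le1,\qquad\Delta<\frac\rho4,\qquad\beta\Delta\le\frac{\mu\rho}{4},\qquad\frac Tq\le2^{-16}\kappa^2.
\end{equation}
The third inequality is equivalent to $T\le2^{-19}\kappa/\alpha$. The fourth follows from $T/q=\max\{1,T/(d+1)\}$ and $\kappa\ge2^8$.

Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. The first $q$ constraints are the undecided ones. Put
\[
\bar y=2R\sum_{i>q}e_i,\qquad e_0=\bar y/\|\bar y\|,\qquad b=-ae_0,\qquad z^0=(0,0,\bar y).
\]
The primal variable is $(x,u)\in\R^m\times\R^m$. The constraints will be $Cx-u\le b$, so $A=[\,C\ \ {-I}\,]$ for a matrix $C$ chosen after the last query.

\paragraph{Step 1: Answering the queries.}
All questions about the objective are answered according to
\[
f_0(x,u)=\frac\mu2\|x\|^2+\frac1{2\mu}\|u\|^2-\ip{\bar y,x-u}.
\]
Let $W_0=\spn(e_0,\dots,e_q)$. On receiving the $t$th query $((x_t,u_t),y_t,\eta_t)$, choose
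\begin{itemize}
\item a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ such that $x_t\in\spn(v_1,\dots,v_t)$;
\item a unit vector $h_t$ orthogonal to $W_{t-1}+\spn(v_t,u_t,y_t)$.
\end{itemize}
Put $W_t=W_{t-1}+\spn(v_t,u_t,y_t,h_t)$ and $V_t=\sum_{i\le t}h_iv_i^\top$. Answer the matrix products according to
\begin{equation}\label{eq:answers}
Cx_t=x_t-V_tx_t,\qquad C^\top y_t=y_t-V_t^\top y_t.
\end{equation}
The choices are possible because $\dim W_t\le q+1+4t\le6T=m-2$.

Write $W=W_T$ and $V=V_T$. For $i>t$ we have $v_i\perp x_t$ and $h_i\perp y_t$, so
\begin{equation}\label{eq:stable}
Vx_t=V_tx_t,\qquad V^\top y_t=V_t^\top y_t.
\end{equation}
Both $V$ and $V^\top$ map into $W$ and vanish on $W^\perp$. Since $h_t\perp v_i$ for $i\le t$, we have $Vh_t\in\spn(h_{t+1},\dots,h_T)$. Hence $V$ is nilpotent.

\paragraph{Step 2: Choosing a constraint.}
For $0\le i\le q$, define the following vectors of $W$:
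\[
w_i=(I-V)^{-1}e_i,\qquad p_i=(I-V^\top)w_i.
\]

\begin{lemma}\label{lem:trace}
Each $p_i$ is orthogonal to $x_1,\dots,x_T$. For $0\le i,l\le q$,
\[
\ip{p_i,p_l}=\ip{p_i,w_l}=\ip{w_i,e_l}=\ip{e_i,e_l}.
\]
Moreover, $\sum_{i=0}^q\|w_i\|^2\le\dim W\le6T$.
\end{lemma}

\begin{proof}
The vectors $e_0,\dots,e_q,h_1,\dots,h_T$ are orthonormal. Thus $V^\top e_i=0$, and $V^\top V$ is the orthogonal projection onto $\spn(v_1,\dots,v_T)$. From $w_i=e_i+Vw_i$ we get $p_i=(I-V^\top V)w_i$. This gives $p_i\perp x_t$ and $\ip{p_i,p_l}=\ip{p_i,w_l}$. Further,
\[
\ip{p_i,w_l}=\ip{w_i,(I-V)w_l}=\ip{w_i,e_l}=\ip{e_i+Vw_i,e_l}=\ip{e_i,e_l}.
\]
For the last claim, regard all operators as acting on $W$, and let $Q=(I-V)^{-1}$. We have
\[
\sum_{i=0}^qe_ie_i^\top\ \preceq\ I-VV^\top=(I-V)+(I-V^\top)-(I-V)(I-V^\top).
\]
Multiply by $Q$ on the left and by $Q^\top$ on the right, and take traces. This yields $\sum_i\|w_i\|^2\le\tr(Q^\top+Q-I)$. Since $V$ is nilpotent, $\tr Q=\dim W$.
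\end{proof}

Fix $j\in\{1,\dots,q\}$ with $\|w_j\|^2\le6T/q$. By the choice of $\mu$ and by \eqref{eq:params},
\begin{equation}\label{eq:small}
a^2\|w_0\|^2\le12\mu T\rho^2\le\frac{\rho^2}{64},\qquad\Delta^2\big(\|w_j\|^2+1\big)\le112\,\delta^2\,\frac Tq\le\frac{\rho^2}{64}.
\end{equation}

\paragraph{Step 3: The matrices and the solutions.}
Choose orthonormal vectors $\xi,\zeta\in W^\perp$, and let $\Pi$ be the orthogonal projection onto $W$. The two instances correspond to $(\theta,\theta')=(1,0)$ and $(\theta,\theta')=(0,1)$. Define
\[
C=\Pi-V-\xi\Big(\frac a\rho\,p_0+\mu\xi\Big)^{\!\top}-\theta\,\zeta p_j^\top.
\]
The queried vectors lie in $W$, so Lemma~\ref{lem:trace} and \eqref{eq:stable} show that $C$ satisfies \eqref{eq:answers}. Also $C^\top\bar y=\bar y$. The vectors $(a/\rho)p_0+\mu\xi$ and $p_j$ are orthogonal, with squared norms $2\mu+\mu^2\le1$ and $1$. Hence $\|C\|\le3$ and $\|A\|\le4$.

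The intended solution is $z^\star=(x^\star,u^\star,\bar y+\nu^\star)$, where
\[
x^\star=\rho\xi-aw_0-\theta'\Delta w_j,\qquad u^\star=\mu\rho\xi,\qquad\nu^\star=\rho\xi+aw_0+\theta\Delta(w_j+\zeta).
\]
By \eqref{eq:small},
\begin{equation}\label{eq:near}
\|x^\star-\rho\xi\|\le\rho/4,\qquad\|\nu^\star-\rho\xi\|\le\rho/4.
\end{equation}
Lemma~\ref{lem:trace}, together with $\theta\theta'=0$ and $a^2=2\mu\rho^2$, gives
\begin{align}
Cx^\star&=-ae_0-\theta'\Delta e_j+(a^2/\rho-\mu\rho)\,\xi=b+u^\star-\theta'\Delta e_j,\label{eq:primal}\\
C^\top\nu^\star&=ap_0+\theta\Delta p_j-(ap_0+\mu\rho\xi)-\theta\Delta p_j=-\mu\rho\xi.\label{eq:dual}
\end{align}

\paragraph{Step 4: The objectives.}
Let $H$ be the Huber function, equal to $\frac\beta2\|v\|^2$ for $\|v\|\le\Delta$ and to $\beta\Delta\|v\|-\frac\beta2\Delta^2$ otherwise. It is convex and differentiable. By \eqref{eq:params}, $0\le H(v)\le\frac{\mu\rho}{4}\|v\|$.

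\begin{lemma}\label{lem:glue}
Let $\|c-\rho\xi\|\le\rho/4$, and define the convex function
\[
\Phi_c(x)=\max\Big\{\frac\mu2\|x\|^2,\ \ \mu\rho\ip{\xi,x}-\frac38\mu\rho^2+H(x-c)\Big\}.
\]
Then $\Phi_c=\frac\mu2\|\cdot\|^2$ on an open set containing $W$. Also, $\nabla\Phi_c(x)=\mu\rho\xi+\beta(x-c)$ whenever $\|x-c\|\le\Delta$.
\end{lemma}

\begin{proof}
Put $t=\|x-\rho\xi\|$. The second entry of the maximum minus the first equals
\[
\tfrac18\mu\rho^2+H(x-c)-\tfrac12\mu t^2.
\]
If $x\in W$, then $t\ge\rho$ and $\|x-c\|\le5t/4$. The difference is then at most $(\frac18+\frac5{16}-\frac12)\mu t^2<0$. If $\|x-c\|<\rho/4$, then $t<\rho/2$ and the difference is positive. Both claims follow, since $\Delta<\rho/4$.
\end{proof}

By \eqref{eq:near}, the lemma applies to $\phi=\Phi_{x^\star}$ and $\psi=\Phi_{\nu^\star}$. Define
\[
f(x,u)=\phi(x)+\psi^*(u)-\ip{\bar y,x-u}.
\]
This function is convex, and it is real-valued because $\psi\ge\frac\mu2\|\cdot\|^2$.

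If $u/\mu$ lies in the open set that Lemma~\ref{lem:glue} gives for $\psi$, then $u=\nabla\psi(u/\mu)$, and so $\psi^*(u)=\|u\|^2/(2\mu)$. Thus $f=f_0$ on an open set containing $W\times W$. The reported values and subdifferentials are therefore those of $f$.

Since $\bar y\in W$, each map $\prox_{\eta f_0}$ sends $W\times W$ into itself. The optimality condition of the proximal problem is local, so $\prox_{\eta f}=\prox_{\eta f_0}$ on $W\times W$. Hence both instances agree with all $T$ answers.

\paragraph{Step 5: Distance, margin and degeneracy.}
Write $\nu=y-\bar y$. Since $C^\top\bar y=\bar y$, for $y\ge0$ the elements of $\cF(x,u,y)$ are the vectors
\begin{equation}\label{eq:residual}
r=(r_x,r_u,r_y)=\big(g+C^\top\nu,\ \ \nu'-\nu,\ \ b-Cx+u-s\big)
\end{equation}
with $g\in\partial\phi(x)$, $u\in\partial\psi(\nu')$, $s\ge0$ and $\ip{s,y}=0$.

Lemma~\ref{lem:glue} and \eqref{eq:dual} give $\nabla\phi(x^\star)=-C^\top\nu^\star$ and $\nabla\psi(\nu^\star)=u^\star$. By \eqref{eq:primal}, the slack is $s^\star=\theta'\Delta e_j$. Lemma~\ref{lem:trace} gives $y^\star_j=\theta\Delta$, and $y_i^\star=0$ for the other $i\le q$. For $i>q$ we have $y_i^\star\ge2R-5\rho/4\ge\Delta$.

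So $z^\star$ is a solution with margin $\Delta$, and it has $q-1\le d$ degenerate constraints. Furthermore,
\begin{equation}\label{eq:status}
j\in B_a\ \text{ if }\theta=1,\qquad j\in N\ \text{ if }\theta'=1.
\end{equation}
By \eqref{eq:near}, $\|z^0-z^\star\|^2\le2(5\rho/4)^2+\mu^2\rho^2\le R^2$. The rows of $A$ have norms in $[1,4]$, so the Euclidean stability radius lies in $[\delta,4\delta]$.

\paragraph{Step 6: The error bound.}
Let $0<D=\|z-z^\star\|\le\Delta/2$. Suppose that some $r$ as in \eqref{eq:residual} has $\|r\|<\beta D/4$. Then $\|x-x^\star\|\le\Delta$ and $\|\nu'-\nu^\star\|\le D+\|r\|\le\Delta$. By Lemma~\ref{lem:glue},
\[
g-\nabla\phi(x^\star)=\beta(x-x^\star),\qquad u-u^\star=\beta(\nu'-\nu^\star).
\]
Subtract from \eqref{eq:residual} the corresponding representation of $0\in\cF(z^\star)$, and pair with $z-z^\star$. The bilinear terms cancel, and $\ip{s^\star-s,y-y^\star}\ge0$ by complementarity. Therefore
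\[
D\|r\|\ \ge\ \ip{r,z-z^\star}\ \ge\ \beta\big(\|x-x^\star\|^2+\|\nu'-\nu^\star\|^2\big).
\]
Using $\beta\le1$, we obtain
\begin{align*}
D^2&=\|x-x^\star\|^2+\beta^2\|\nu'-\nu^\star\|^2+\|\nu'-\nu^\star-r_u\|^2\\
&\le3\big(\|x-x^\star\|^2+\|\nu'-\nu^\star\|^2\big)+2\|r\|^2\ \le\ \frac{3D\|r\|}{\beta}+2\|r\|^2\ <\ \frac78D^2.
\end{align*}
This is a contradiction. Hence $\dist(0,\cF(z))\ge4\alpha\|z-z^\star\|$ within distance $2\delta$ of $z^\star$. In particular, the solution is unique.

After rescaling, both instances belong to $\cC(R,\delta,\alpha,d)$. The method receives the same data and answers on both, so it outputs the same set $S$. By \eqref{eq:status}, condition \eqref{eq:support} fails on one of them. \qed

\subsection{Proof of Proposition~\ref{prop:lp}}

Repeat Steps 1 and 2 without the variable $u$, with objective $f(x)=-\ip{\bar y,x}$, constraints $Cx\le0$ and $z^0=(0,\bar y)$. Then take
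\[
C=\Pi-V-\theta\zeta p_j^\top,\qquad x^\star=-\theta'\Delta w_j,\qquad y^\star=\bar y+\theta\Delta(w_j+\zeta).
\]
As before, $\|C\|\le3$ and $C$ agrees with the answers. Lemma~\ref{lem:trace} gives $C^\top y^\star=\bar y$ and $-Cx^\star=\theta'\Delta e_j$. Among the first $q$ entries of $y^\star$, the $j$th is $\theta\Delta$ and the others vanish. By \eqref{eq:small}, $\|z^0-z^\star\|\le\rho/8$, so the remaining entries exceed $\Delta$. Thus $z^\star$ is a solution with margin $\Delta$ and $q-1$ degenerate constraints, and \eqref{eq:status} holds. Rescale and conclude as above. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

Use the construction of Theorem~\ref{thm:lower} with the given $\alpha$, with $q=0$, and with $\theta=\theta'=0$. All terms involving $j$ disappear. Only the first three inequalities of \eqref{eq:params} and the first of \eqref{eq:small} are needed, and these hold. Every constraint is active, so the rescaled instance lies in $\cC(R,\delta,\alpha,0)$.

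Both $\xi$ and $-\xi$ are admissible choices in Step 3. The two resulting instances agree with the same answers, and the vectors $x^\star$ differ by $2\rho\xi$, which has norm $R$. The output is therefore at distance at least $R/2$ from one of the two solutions. \qed

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:cert}}

Write $r=(g,-G(x)-s)$ and $L(x,y)=f(x)+\ip{y,G(x)}$. Convexity gives $\ip{g,x-x^\star}\ge L(x,y)-L(x^\star,y)$. Optimality gives $L(x,y^\star)\ge L(x^\star,y^\star)$. Together they yield $\ip{g,x-x^\star}\ge\ip{y-y^\star,G(x)-G(x^\star)}$, and so
\[
\ip{r,z-z^\star}\ \ge\ \sum_{j=1}^m(s_j^\star-s_j)(y_j-y_j^\star).
\]
We bound each term using $(y_j,s_j)\in\Gamma_\tau$.
\begin{itemize}
\item For $j\in B_a$, the term is $s_j(y_j^\star-y_j)$. It is nonnegative, because $s_j>0$ forces $y_j\le\tau\le\delta$. If $y_j\le\tau/2$, then $s_j\ge\tau/2$ and the term is at least $\tau\delta/4$.
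\item For $j\in N$, the term is $y_j(s_j^\star-s_j)$. It is nonnegative, because $y_j>0$ forces $s_j\le\tau\le\delta$. If $y_j>\tau/2$, then $s_j<\tau/2$ and the term is at least $\tau\delta/4$.
\item For $j\in B_d$, the term is $-y_js_j\ge-\tau^2/4$.
\end{itemize}
Summing proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $v^k=z^k-\tilde z^k$, $r^k=Pv^k$ and $\sigma_k=\|v^k\|_P$. By \eqref{eq:step}, $r^k\in\cF_\tau(\tilde z^k)$. Since $P\preceq2I$, we have $\|r^k\|\le\sqrt2\,\sigma_k$. We use two lemmas. The first is the potential argument of \cite{Lieder,Diak}.

\begin{lemma}\label{lem:halpern}
For all $k\ge0$, we have $\ip{r^k,\tilde z^k-z^\star}+(k+1)\sigma_k^2\le\sqrt2R\,\sigma_k$.
\end{lemma}

\begin{proof}
Monotonicity of $\cF_\tau$ gives
\[
\ip{v^{k+1}-v^k,z^{k+1}-z^k}_P\ge\|v^{k+1}-v^k\|_P^2.
\]
By \eqref{eq:method},
\[
z^{k+1}-z^k=\frac{z^0-z^{k+1}}{k+1}-2v^k=\frac{z^0-z^k-2(k+1)v^k}{k+2}.
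\]
Use the first expression in the product with $v^{k+1}$ and the second in the product with $v^k$. With $\Lambda_k=\ip{v^k,z^0-z^k}_P-k\sigma_k^2$, the inequality becomes $\Lambda_{k+1}/(k+1)\ge\Lambda_k/(k+2)$.

Since $\Lambda_0=0$, every $\Lambda_k$ is nonnegative. Equivalently, $(k+1)\sigma_k^2\le\ip{v^k,z^0-\tilde z^k}_P$. Add $\ip{v^k,\tilde z^k-z^\star}_P$ to both sides, and use the Cauchy--Schwarz inequality with $\|z^0-z^\star\|_P\le\sqrt2R$.
\end{proof}

The second lemma shows that the local error bound rules out small residuals far from $z^\star$.

\begin{lemma}\label{lem:local}
Under the hypotheses of part (a), suppose $r\in\cF(z)$ and $\|r\|<\alpha\delta/8$. Then $\|z-z^\star\|<\delta/2$ and $z\in\cM$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the closed ball of radius $\ell=\delta/2$ around $z^\star$. On $\mathcal B$ we have $y_{B_a}>0$ and $G(x)_N\le-\delta/2$. So a point of $\mathcal B\setminus\cM$ with $y\ge0$ has $y_j>0$ for some $j\in N$. At such a point, every element of $\cF$ has the entry $-g_j(x)\ge\delta/2$. Therefore
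\begin{equation}\label{eq:off}
\dist(0,\cF(\cdot))\ge\delta/2\qquad\text{on }\mathcal B\setminus\cM.
\end{equation}
As $\alpha\le1$, the error bound of Assumption~\ref{as:main}(iii) holds on all of $\mathcal B$.

Suppose that $D=\|z-z^\star\|\ge\ell$. Let $z'=z^\star+(\ell/D)(z-z^\star)$ and $z''=(I+\alpha^{-1}\cF)^{-1}(z')$. Put $e=z'-z''$, so that $\alpha e\in\cF(z'')$. Monotonicity gives $\ip{e,z''-z^\star}\ge0$, and hence
\[
\|e\|^2+\|z''-z^\star\|^2\le\ell^2,\qquad\ip{e,z'-z^\star}\ge\|e\|^2.
\]
Thus $z''\in\mathcal B$, and the error bound gives $\|z''-z^\star\|\le\|e\|$. It follows that $\ell/2\le\|e\|\le\ell$. The vector $z-z''=(D/\ell-1)(z'-z^\star)+e$ has norm at most $D$. By monotonicity again,
\[
D\|r\|\ \ge\ \ip{r,z-z''}\ \ge\ \alpha\ip{e,z-z''}\ \ge\ \frac{\alpha D}{\ell}\|e\|^2\ \ge\ \frac{\alpha\delta D}{8}.
\]
This contradicts the hypothesis on $r$. So $D<\delta/2$, and \eqref{eq:off} gives $z\in\cM$.
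\end{proof}

\paragraph{Part (a).} For $\tau=0$ we have $\hat z^k=\tilde z^k$, and $\ip{r^k,\tilde z^k-z^\star}\ge0$ by monotonicity. Lemma~\ref{lem:halpern} then gives $\|r^k\|\le2R/(k+1)<\alpha\delta/8$. Lemma~\ref{lem:local} completes the proof.

\paragraph{Part (b).} Maximizing over $\sigma_k$ in Lemma~\ref{lem:halpern} gives
\[
\ip{r^k,\tilde z^k-z^\star}\le\frac{R^2}{2(k+1)}<\frac{\delta^2}{16(d+1)}=\frac{\tau\delta}{8}.
\]
Since $d\tau^2/4\le\tau\delta/8$, Lemma~\ref{lem:cert} forces $E=\emptyset$ at $\tilde z^k$. Hence $\hat y^k_{B_a}>0$ and $\hat y^k_N=0$.

It remains to show that $G(\tilde x^k)_N<0$. Lemmas~\ref{lem:cert} and~\ref{lem:halpern} give $(k+1)\sigma_k^2\le\sqrt2R\sigma_k+d\tau^2/4$. Consequently,
\[
\|r^k\|\le\sqrt2\,\sigma_k\le\frac{2R}{k+1}+\tau\sqrt{\frac{d}{2(k+1)}}\le\frac{\tau}{2\kappa}+\frac{\tau}{4\kappa}<\frac\tau2.
\]
The dual part of $r^k$ is $-G(\tilde x^k)-s$ with $(\tilde y^k_j,s_j)\in\Gamma_\tau$. For $j\in N$ we have $\tilde y_j^k\le\tau/2$, and so $s_j\ge\tau/2$. Thus $-g_j(\tilde x^k)\ge s_j-\|r^k\|>0$, and $\hat z^k\in\cM$. \qed

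\end{document}
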